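\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\carre}{\hfill $\blacksquare$}
\newcommand{\carrew}{\hfill $\square$}
\newcommand{\SO}{\ensuremath{\text{SO}(3)}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE A Short Stability Proof for a Discrete-Time Attitude Observer on SO(3)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Khosravian, Chin, Reid and Mahony for their vision and GPS attitude observer. The hypotheses are theirs: exact measurements, a persistently exciting direction of travel, and a scalar gain between $0$ and $2$. In a suitable basis, each correction changes only one Euler angle of the attitude error. This removes the need for linearization and for Lyapunov's indirect method. We obtain the original convergence rate for all initial errors up to $45^\circ$, and exponential convergence, at a rate depending on the initial error, for all initial errors below $180^\circ$. The error bound as originally printed fails at the first step, and we correct it by a constant factor that cannot be improved in general. A supplementary argument shows that, for small initial errors, the factor can be dropped after the first excitation window.
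\end{abstract}

\section{Introduction}
A moving camera measures its direction of travel in its own frame, and a GPS receiver measures the same direction in the North-East-Down (NED) frame. One such pair of measurements leaves the rotation about that direction undetermined, but a vehicle that keeps turning reveals its full attitude over time. Khosravian, Chin, Reid and Mahony \cite{KCRM} designed a discrete-time observer on \SO{} on this principle. Their main result \cite[Theorem 1]{KCRM} is local exponential stability under persistency of excitation, with an explicit rate $\alpha$. They examined the domain of attraction by simulation.

The structure of the observer comes from \cite{BB}, where at least two reference directions are available. Continuous-time observers using a single time-varying direction are analysed in \cite{KN,TMHL,YWM}, and the continuous-time error equation with constant references is solved in closed form in \cite{BT}. None of these results covers the discrete-time problem with one direction.

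The only earlier proof of the theorem that we know is the one in \cite{KCRM}, which has three stages. The error dynamics are first linearized. The linear system is then shown to contract over each excitation window, by splitting a quadratic form and rearranging a double sum. Finally, a discrete-time, time-varying version of Lyapunov's indirect method is invoked to return to \SO. The linear system is a relaxed Kaczmarz iteration. For the cyclic Kaczmarz method, Dai and Sch\"on \cite{DS} had reached the same constant by a somewhat shorter computation (see also \cite{OZ}). Their argument would shorten the second stage and leave the other two in place.

In this paper, we work on \SO{} directly, so that the first and third stages disappear. We factor the error into a rotation about the current direction of travel and a rotation about a perpendicular axis. This is the well-known swing-twist, or tilt and yaw, decomposition \cite{Dob,AB}. The key observation is that the observer changes only the swing angle, so that a scalar Taylor inequality gives a Lyapunov decrease on all of \SO. We then compare the errors in a window with the error at its start. That idea is also used in \cite{KCRM,DS}; here it takes one triangle inequality and the expansion of a square. No stability theorem is cited. The same computation gives an explicit region in which the rate $\alpha$ is valid, and the exact domain of attraction.

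The statement in \cite{KCRM} needs one correction. It asserts that the error shrinks by $\alpha^k$ in $k$ steps, whereas the error may stay constant until the first excitation window is complete. We prove the asserted bound at the end of every window, and at the times in between with the best possible constant factor.

Section \ref{sec:problem} recalls the observer. Section \ref{sec:stability} states and proves the theorem and explains the correction, and Section \ref{sec:conclusion} concludes. The Appendix, which the proof of the theorem does not use, shows that near the identity the uncorrected bound can fail only within the first window.

\section{Problem formulation} \label{sec:problem}
Let $R_k\in\SO$ be the attitude of the camera in the NED frame at step $k$, and let $U_k\in\SO$ be the relative rotation supplied by visual odometry. Let the unit vectors $p_k$ and $q_k$ be the direction of travel in the NED frame and in the camera frame, respectively. (These are $\bar p^A_k$ and $\bar p^C_k$ in \cite{KCRM}.) The noise-free model is
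\begin{align}
\label{eq:system} R_{k+1}=R_kU_k,\qquad q_k=R_k^\top p_k .
\end{align}
For $a\in\mathbb{R}^3$, let $a_\times$ be the matrix of the map $b\mapsto a\times b$. Thus $\exp(a_\times)$ is the rotation about $a$ through the angle $\|a\|$. With the scalar gain $l$, the observer of \cite{KCRM} is
\begin{align}
\label{eq:observer} \hat R_{k+1}=\exp\!\Big(\big(l(\hat R_kq_k-p_k)\times\hat R_kq_k\big)_\times\Big)\hat R_kU_k .
\end{align}
Since $R_0$ is unknown, the initial estimation error may be any rotation. The problem is to show that $\hat R_k$ approaches $R_k$ and to bound the rate.

\section{Stability analysis} \label{sec:stability}
Define the error $E_k=\hat R_kR_k^\top$. Since $\hat R_kq_k=E_kp_k$, equations (\ref{eq:system}) and (\ref{eq:observer}) give
\begin{align}
\label{eq:error} E_{k+1}=\exp\!\big(l\,(E_kp_k\times p_k)_\times\big)E_k .
\end{align}
Let $\theta_k\in[0,\pi]$ be the rotation angle of $E_k$, and put
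\begin{align}
\label{eq:V} V_k:=\tfrac12\|I_3-E_k\|_F^2=3-\tr E_k=2(1-\cos\theta_k).
\end{align}
The condition on the motion is that of \cite{KCRM}.

\begin{assumption}[Persistency of excitation] \label{as:pe}
For some integer $T\ge1$, some $\beta>0$, and every $k\ge0$,
\begin{align}
\label{eq:pe} \sum_{i=k}^{k+T}(I_3-p_ip_i^\top)\ge\beta(T+1)I_3 .
\end{align}
\carrew
\end{assumption}

Each summand is an orthogonal projection, so $\beta\le1$. We abbreviate
\begin{align*}
N:=T+1,\qquad \gamma:=2l-l^2 .
\end{align*}

\begin{theorem} \label{theo:main}
Let Assumption \ref{as:pe} hold and let $0<l<2$. Then $I_3$ is a uniformly locally exponentially stable equilibrium of (\ref{eq:error}). In the compact region $\theta_0\le\pi/4$, for all $k\ge0$,
\begin{align}
\nonumber \|I_3-E_k\|_F&\le\|I_3-E_0\|_F\,\alpha^{N\lfloor k/N\rfloor}\\
\label{eq:local} &\le\|I_3-E_0\|_F\,\alpha^{k-T},
\end{align}
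where
\begin{align*}
\alpha:=\Big(1-\frac{\beta N\gamma}{2+l^2TN}\Big)^{\frac1{2N}}\in(0,1).
\end{align*}
Moreover, for every $E_0$ with $\theta_0<\pi$ and all $k\ge0$,
\begin{align}
\label{eq:global} V_k\le\rho^{\lfloor k/N\rfloor}V_0,\quad
\rho:=1-\frac{\beta N\gamma(1+\cos\theta_0)}{2+2lT+l^2TN}<1 .
\end{align}
\carrew
\end{theorem}

\textit{Proof of Theorem \ref{theo:main}:} let $r_k:=\|E_kp_k-p_k\|$ be the measurement residual.

\emph{One step.} Choose a right-handed orthonormal basis $e_1,e_2,e_3$ with $e_3=p_k$ and $e_1\perp E_kp_k$. Write $X(\cdot)$ and $Z(\cdot)$ for the rotations about $e_1$ and $e_3$. Then $E_kp_k=X(\phi)p_k$ for some angle $\phi$. The rotation $X(-\phi)E_k$ fixes $p_k$, so it equals $Z(\psi)$ for some $\psi$. Since $E_kp_k\times p_k=-\sin\phi\,e_1$, equation (\ref{eq:error}) reads
\begin{align}
\label{eq:swing} E_k=X(\phi)Z(\psi),\quad E_{k+1}=X(\phi-l\sin\phi)Z(\psi).
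\end{align}
In this basis, $X(\phi)Z(\psi)$ has the diagonal entries $\cos\psi$, $\cos\phi\cos\psi$ and $\cos\phi$. Hence
\begin{align}
\label{eq:trace} 4-V_k=2(1+\cos\theta_k)=(1+\cos\phi)(1+\cos\psi),
\end{align}
and likewise for $E_{k+1}$. Apply the Taylor inequality $\cos(\phi-h)\ge\cos\phi+h\sin\phi-h^2/2$ with $h=l\sin\phi$. Using (\ref{eq:trace}) and $r_k^2=2(1-\cos\phi)$, we obtain
\begin{align}
\nonumber V_k-V_{k+1}&\ge\tfrac\gamma2(1+\cos\psi)\sin^2\phi\\
\label{eq:descent} &=\tfrac\gamma2(1+\cos\theta_k)\,r_k^2 .
\end{align}
In particular, $V_k$ and $\theta_k$ are non-increasing. Also, the correction is a rotation through $l|\sin\phi|\le lr_k$, so
\begin{align}
\label{eq:move} \|E_{k+1}x-E_kx\|\le lr_k\quad\text{whenever }\|x\|=1 .
\end{align}

\emph{One window.} Let the indices $i,j$ range over $k,\dots,k+T$, and put $S:=\sum_i r_i^2$. Let $u$ be a unit vector on the axis of $E_k$. The squared distance from $p_i$ to that axis is $u^\top(I_3-p_ip_i^\top)u$, so the formula for the length of a chord gives
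\begin{align*}
\|E_kp_i-p_i\|^2=V_k\,u^\top(I_3-p_ip_i^\top)u .
\end{align*}
By (\ref{eq:pe}), and then by (\ref{eq:move}) and the triangle inequality,
\begin{align}
\nonumber \beta NV_k&\le\sum_i\|E_kp_i-p_i\|^2\le\sum_i\Big(r_i+l\sum_{j<i}r_j\Big)^2\\
\label{eq:window} &\le\big(1+lT+\tfrac12l^2TN\big)S .
\end{align}
In the last step we expanded the square and used $\sum_i\sum_{j<i}2r_ir_j\le\sum_i\sum_{j<i}(r_i^2+r_j^2)=TS$ and $(\sum_{j<i}r_j)^2\le(i-k)S$.

Summing (\ref{eq:descent}) over the window gives $V_k-V_{k+N}\ge\frac\gamma2(1+\cos\theta_0)S$. With (\ref{eq:window}), this yields $V_{k+N}\le\rho V_k$. Apart from the trivial case $V_0=0$, this forces $\rho\ge0$, and (\ref{eq:global}) follows by iteration and monotonicity.

\emph{The constants.} We have $0<\alpha<1$ because $0<\beta\le1$ and $2+l^2TN-N\gamma=1+(lN-1)^2>0$. If $\theta_0\le\pi/4$, then
\begin{align*}
2lT\le(2+l^2T^2)/\sqrt2\le(2+l^2TN)\cos\theta_0 ,
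\end{align*}
so $\rho\le\alpha^{2N}$ and (\ref{eq:local}) follows from (\ref{eq:global}). The stability is uniform because (\ref{eq:pe}) is invariant under shifts of time. \carre

\begin{remark}[The printed bound] \label{rem:printed}
The constant $\alpha$ is exactly that of \cite[Theorem 1]{KCRM}, where the bound is printed as
\begin{align}
\label{eq:printed} \|I_3-E_k\|_F\le\|I_3-E_0\|_F\,\alpha^k .
\end{align}
This agrees with (\ref{eq:local}) when $N$ divides $k$. The argument in \cite{KCRM} covers only those times, since it sets an integer number of windows equal to $k/N$. In fact, (\ref{eq:printed}) fails at $k=1$ in every neighbourhood of $I_3$: if $E_0$ is a rotation about $p_0$, then $E_1=E_0$.

The failure can last for $T$ steps. Let $p_k=(0,1,0)^\top$ when $k\equiv T \pmod N$, and $p_k=(1,0,0)^\top$ otherwise. The sum in (\ref{eq:pe}) is then $\operatorname{diag}(1,T,N)$, so Assumption \ref{as:pe} holds with $\beta=1/N$. If $E_0$ is a rotation about $p_0$, then $E_0=E_1=\dots=E_T$. Hence the factor $\alpha^{-T}$ in (\ref{eq:local}) cannot be reduced in general.
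\end{remark}

\begin{remark}[Domain of attraction]
By (\ref{eq:trace}), $\theta_k=\pi$ if and only if $\cos\phi=-1$ or $\cos\psi=-1$. In either case (\ref{eq:swing}) gives $\theta_{k+1}=\pi$. Under the hypotheses of Theorem \ref{theo:main}, the domain of attraction is therefore exactly $\{\theta_0<\pi\}$. This is consistent with the simulations in \cite{KCRM}, whose initial errors were drawn between $0^\circ$ and $179^\circ$.
\end{remark}

For completeness, we record that the times $1\le k\le T$ found in Remark \ref{rem:printed} are the only exceptions to (\ref{eq:printed}) near the identity. This goes beyond what the argument of \cite{KCRM} yields, even for the linearized system. The proof, which does use a first-order expansion, is in the Appendix.

\begin{proposition} \label{prop:after}
Under the hypotheses of Theorem \ref{theo:main}, there is $\theta^*>0$, depending only on $l$, $T$ and $\beta$, such that (\ref{eq:printed}) holds for all $k>T$ whenever $\theta_0\le\theta^*$. \carrew
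\end{proposition}

\section{Conclusion} \label{sec:conclusion}
With exact measurements and a scalar gain, each step of the observer of \cite{KCRM} applies the map $\phi\mapsto\phi-l\sin\phi$ to the swing angle of the error and leaves the twist unchanged. For $0<l<2$ and persistently exciting motion, this reduces exponential stability to the two elementary inequalities (\ref{eq:descent}) and (\ref{eq:window}). They give the original rate for initial errors up to $45^\circ$, and convergence from every initial error other than a half-turn. A general matrix gain does not preserve the form (\ref{eq:swing}) and is not treated here.

\appendices
\section{}
Proof of Proposition \ref{prop:after}: every $k\ge N$ is a sum of integers in $[N,2N)$, the angle $\theta_k$ is non-increasing, and (\ref{eq:pe}) is shift invariant. We may therefore assume $N\le k<2N$. Write $E_0=\exp((\epsilon_0)_\times)$ with $\|\epsilon_0\|=\theta_0$, and define
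\begin{align*}
P_i:=I_3-p_ip_i^\top,\quad y_i:=P_i\epsilon_i,\quad \epsilon_{i+1}:=\epsilon_i-ly_i .
\end{align*}
This is the linearization of (\ref{eq:error}), because $(\epsilon\times p_i)\times p_i=-P_i\epsilon$. The matrix $E_k$ depends smoothly on $\epsilon_0$ and on $p_0,\dots,p_{k-1}$, and the latter range over a compact set. Hence $\|I_3-E_k\|_F=\sqrt2\|\epsilon_k\|+O(\theta_0^2)$ uniformly, and the same holds at time $0$. It thus suffices to show that $\|\epsilon_k\|\le\lambda^k\|\epsilon_0\|$ for some $\lambda<\alpha$ depending only on $l,T,\beta$. Put $\kappa:=\gamma/(2+l^2TN)$.

Consider a block of $m\le N$ consecutive steps, relabelled $0,\dots,m-1$, on which $\sum_iP_i\ge\mu I_3$ with $\mu\ge0$. With all sums taken over the block, let
\begin{align*}
Y:=\sum_i\|y_i\|^2,\quad a_i:=l\sum_{j<i}y_j,\quad b_i:=l\sum_{j\ge i}y_j .
\end{align*}
Since $\epsilon_i^\top y_i=\|y_i\|^2$, we have $\|\epsilon_0\|^2-\|\epsilon_m\|^2=\gamma Y$. Since $P_i\epsilon_0=P_i(y_i+a_i)$ and $P_i\epsilon_m=P_i(y_i-b_i)$,
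\begin{align*}
\mu\big(\|\epsilon_0\|^2+\|\epsilon_m\|^2\big)\le\sum_i\big(\|y_i+a_i\|^2+\|y_i-b_i\|^2\big).
\end{align*}
The cross terms collapse, much as in the energy identities for the LMS algorithm \cite{HSK}: by symmetry in $i$ and $j$, $\sum_iy_i^\top(a_i-b_i)=-lY$. By the Cauchy--Schwarz inequality, $\|a_i\|^2+\|b_i\|^2\le l^2\max(i,m-i)\,Y$, and these maxima add up to at most $N+T^2=TN+1$. The right-hand side is therefore at most $(2-\gamma+l^2TN)Y\le\gamma Y/\kappa$, which gives
\begin{align}
\label{eq:block} \|\epsilon_m\|^2\le\frac{1-\kappa\mu}{1+\kappa\mu}\|\epsilon_0\|^2\le e^{-2\kappa\mu}\|\epsilon_0\|^2 .
\end{align}

Apply (\ref{eq:block}) to the steps $0,\dots,N-1$ with $\mu_1=\beta N$. The steps $N,\dots,k-1$ form a window with $2N-k$ projections removed, so for them we may take $\mu_2=\max\{0,\,k-(2-\beta)N\}$. As $\beta\le1$,
\begin{align*}
\mu_1+\mu_2\ge\beta N+\frac{\beta}{2-\beta}\big(k-(2-\beta)N\big)=\frac{\beta k}{2-\beta}.
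\end{align*}
Hence $\|\epsilon_k\|\le\lambda^k\|\epsilon_0\|$ with $\lambda:=e^{-\kappa\beta/(2-\beta)}$.

It remains to check that $\lambda<\alpha$. Let $\delta:=\kappa\beta N=1-\alpha^{2N}$. The fraction $\kappa N=N\gamma/(2+l^2TN)$ is less than $1$, so adding $l^2N$ to its numerator and denominator increases it. Thus $\kappa N\le2lN/(2+l^2N^2)\le1/\sqrt2<3/4$, and $1-\delta>1-3\beta/4\ge(1-\beta/2)^2$. Using $t\le2\sinh(t/2)$ with $t=-\log(1-\delta)$, we conclude that
\begin{align*}
-\log\alpha^{2N}\le\frac{\delta}{\sqrt{1-\delta}}<\frac{\delta}{1-\beta/2}=-\log\lambda^{2N}.
\end{align*}
\carre

\end{document}
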